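\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\steps}{\mathcal{A}}
\newcommand{\sigmab}{\sigma_{\mathcal{B}}}
\newcommand{\sigmad}{\sigma_{\mathcal{D}}}
\newcommand{\elems}[1]{\mathrm{elems}(#1)}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\qa}{\kw{QA}}
\newcommand{\gnf}{\kw{GNF}}
\newcommand{\bgnf}{\kw{BaseGNF}}
\newcommand{\bfg}{\kw{BaseFGTGD}}
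\newcommand{\conp}{\kw{CoNP}}
\newcommand{\ptime}{\kw{PTIME}}
\newcommand{\nl}{\kw{NL}}
\newcommand{\twoexp}{\kw{2EXPTIME}}
\renewcommand{\phi}{\varphi}

\title{Query Answering with Transitive Data\\ under Linear or Joinless Background Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amarilli, Benedikt, Bourhis, and Vanden Boom proved that query answering under guarded negation constraints stays decidable when some distinguished relations are transitive, provided that these relations never serve as guards. We extend their decidability result to rules that break this restriction. The distinguished relations may also be governed by any finite set of constant-free existential rules that derive only distinguished facts and are either \emph{all linear} or \emph{all joinless}. Such rules can create an element for every pair in a transitive relation, and joinless rules need no guard at all. The guarded constraints may both read and write the distinguished relations. If the rules create elements, the guards of these constraints must be relational atoms, not equalities.

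Entailment of unions of conjunctive queries over unrestricted models remains decidable, with $\conp$ data complexity. When the guarded constraints are frontier-guarded rules, the data complexity is in $\ptime$, which the earlier work left open even for transitivity alone. We obtain no upper bound on the combined complexity. We also show that several relaxations of our conditions are undecidable.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the \emph{query answering problem}, $\qa$, we are given facts, constraints, and a query, and we must decide whether the query holds in every extension of the facts that satisfies the constraints. The constraints are often \emph{tuple-generating dependencies} (TGDs), also called existential rules. For arbitrary TGDs the problem is undecidable \citep{BV81}. It becomes decidable under \emph{guardedness} conditions, as with frontier-guarded TGDs \citep{BLMS11} and, more generally, the guarded negation fragment $\gnf$ \citep{BtCS15}.

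These languages cannot say that a relation is transitive, and simply adding transitivity destroys decidability \citep{GPT13}. \citet{ABBV18} recover it by dividing the signature into \emph{base} and \emph{distinguished} relations. The distinguished relations are transitive, and they may be used anywhere except as guards. The resulting logic is called $\bgnf$.

The price is that no rule can draw a conclusion about every pair in a transitive relation, or add a pair of previously unrelated elements to it. Suppose that $\kw{before}$ is transitive, and consider these constraints:
\begin{align}
\kw{before}(x,y) &\rightarrow \exists z\,\big(\kw{gap}(x,y,z)\wedge\kw{before}(x,z)\wedge\kw{before}(z,y)\big),\label{eq:gap}\\
\kw{design}(x)\wedge\kw{test}(y) &\rightarrow \kw{before}(x,y),\label{eq:product}\\
\kw{requires}(x,y)\wedge\kw{before}(x,y) &\rightarrow \kw{cancelled}(x)\vee\kw{design}(y).\label{eq:guarded}
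\end{align}
Only the third is base-guarded. The only possible guard of~\eqref{eq:gap} is transitive, and~\eqref{eq:product} has no guard. However, the first two rules are \emph{joinless}: no variable occurs twice in a body. The first is also \emph{linear}: its body is a single atom.

In this paper we show that rules of either kind can be added to base-guarded constraints without losing decidability. They may be recursive, both among themselves and through the guarded constraints. In the example, \eqref{eq:guarded} reads the conclusion of~\eqref{eq:product} and feeds its premise.

\subsection{State of the Art}

We begin with the \emph{base-guarded approach}. \citet{ABBV18} prove that $\qa$ for $\bgnf$ is $\twoexp$-complete, and $\conp$-complete in data complexity, both with transitive relations and with transitive closure. For TGDs with transitivity, they obtain $\ptime$ data complexity only when every distinguished atom in the rule bodies and the query is covered by a base atom. Richer forms of recursion are available in guarded negation fixpoint logic with unguarded parameters \citep{BBV16} and in guarded negation transitive closure logic \citep{FFN25}. These results all rest on tree-like models. \citet{DK19} treat finite models for the unary negation fragment with transitivity and inclusions between binary relations. They also show that a base-guarded logic becomes undecidable when such inclusions are unrestricted.

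Much less is decidable with \emph{transitive guards}. Guarded TGDs with transitivity are undecidable \citep{GPT13}, and so are disjunctive inclusion dependencies \citep[Theorem~6.2]{ABBV18}. For linear TGDs with transitivity and no further constraints, \citet{BBMR15} give a rewriting procedure. It yields decidability for atomic queries, and for all conjunctive queries under a safety condition. \citet{FGM26} return to that problem and encode a reachability problem into the backward rewriting of queries.

Last, some \emph{unguarded rules} are well understood. Rules like~\eqref{eq:product} are the concept products of description logics \citep{RKH08}, and \citet{BMP17} study their interaction with guarded languages. Joinless rules were considered by \citet{GM17}. Without transitivity, linear and joinless rules can be compiled into the query, which gives a finite union of conjunctive queries. Rules with this property can be placed on top of rules with tree-like models when there is no feedback between the two sets \citep{BLMS11}. With transitivity, such finite rewritings need not exist.

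\subsection{Contributions}

We allow distinguished relations of any arity, governed by a \emph{background theory}. It consists of transitivity axioms and of constant-free TGDs that derive only distinguished facts and are either all linear or all joinless.

\begin{itemize}
\item We prove that $\qa$ is decidable for such a theory together with $\bgnf$ constraints whose guards are relational atoms (Theorem~\ref{thm:main}). If the theory has no existential quantifiers, all of $\bgnf$ is allowed (Corollary~\ref{cor:full}). The decidability result of \citet{ABBV18} for transitivity is the case in which the theory has only transitivity axioms. We know of no earlier result on either combination, or on joinless TGDs with transitivity even without guarded constraints.

\item We show that the data complexity in Theorem~\ref{thm:main} is in $\conp$, and in $\ptime$ when the guarded constraints are frontier-guarded TGDs (Theorem~\ref{thm:data}). In particular, we remove the coveredness assumption from the $\ptime$ bound of \citet{ABBV18}. This settles the one entry of their complexity table that was not tight (Proposition~\ref{prop:ptime}).

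\item We show that $\qa$ becomes undecidable if linear and joinless rules are mixed, if equality guards are combined with rules that create elements, or if the rules may derive base facts (Proposition~\ref{prop:undec}).
\end{itemize}

The proof has two parts. First, a background theory can be compiled into the query if the query may use a simple kind of path atom. This argument uses well-quasi-orders and does not compute the new query. Second, the mere \emph{existence} of such queries is enough for decidability with guarded constraints.

The special case of linear rules with no guarded constraints is the problem studied by \citet{BBMR15} and \citet{FGM26}. We give a full proof for linear rules because the combination needs it, but we do not count that special case among our contributions.

\subsection{Organization}

Section~\ref{sec:prelims} gives the definitions and the results that we use. Section~\ref{sec:decid} derives decidability and the data complexity bounds from a rewriting theorem, which is proved in Section~\ref{sec:rewrite}. Section~\ref{sec:undec} contains the undecidability results. One data complexity argument is deferred to Appendix~\ref{app:ptime}. Figure~\ref{fig:summary} gives an overview.

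\begin{figure}[t]
\centering
\begin{tabular}{l@{\qquad}ll@{\qquad}ll}
\toprule
 & \multicolumn{2}{l}{\bf Transitivity only} & \multicolumn{2}{l}{\bf Plus linear or joinless rules}\\
 & \multicolumn{2}{l}{(Amarilli et al.)} & \multicolumn{2}{l}{(this paper)}\\
\bf Constraints & \bf data & \bf combined & \bf data & \bf combined\\
\midrule
$\bgnf$ & coNP-c & 2EXP-c & coNP-c & decidable\\
$\bfg$ & in coNP & 2EXP-c & P-c & decidable\\
\bottomrule
\end{tabular}
\caption{Overview of the results, where ``-c'' abbreviates ``-complete''. In the last two columns, guards are relational base atoms and the added rules derive only distinguished facts.}
\label{fig:summary}
\end{figure}

\section{Preliminaries}\label{sec:prelims}

Signatures are finite and relational, with positive arities, and formulas contain no constants. A \emph{fact} is an expression $R(\vec a)$. Sets of facts are nonempty and may be infinite. We write $\elems{\F}$ for the elements occurring in~$\F$, and quantifiers range over these elements.

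Queries are Boolean \emph{conjunctive queries} (CQs) and their finite unions (UCQs). Every existential positive sentence is equivalent to a UCQ, and equalities can be removed from a UCQ by substitution. We write $\F,\Sigma\models Q$ if $Q$ holds in every set of facts, finite or infinite, that contains $\F$ and satisfies $\Sigma$. The problem $\qa(\F_0,\Sigma,Q)$ asks this for a finite set~$\F_0$. For \emph{data complexity}, only $\F_0$ is part of the input.

\subsection{Dependencies}

A \emph{TGD} is a sentence $\forall\vec x\,(\phi(\vec x)\rightarrow\exists\vec z\,\psi(\vec x,\vec z))$, where the \emph{body} $\phi$ and the \emph{head} $\psi$ are nonempty conjunctions of relational atoms. We omit the universal quantifiers. The variables shared by body and head form the \emph{frontier}. A TGD is \emph{full} if $\vec z$ is empty. It is \emph{linear} if its body is one atom, possibly with repeated variables. It is \emph{joinless} if no variable has two occurrences in its body. A \emph{transitivity axiom} is a TGD $T(x,y)\wedge T(y,z)\rightarrow T(x,z)$.

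The signature $\sigma$ is partitioned into \emph{base} relations $\sigmab$ and \emph{distinguished} relations $\sigmad$.

\begin{definition}
A \emph{background theory} is a finite set $\Lambda$ of TGDs over $\sigma$ whose heads use only distinguished relations. It is \emph{linear-transitive} if each of its members is linear or a transitivity axiom. It is \emph{joinless-transitive} if each of its members is joinless or a transitivity axiom.
\end{definition}

A \emph{chase step} takes a homomorphism from the body of a TGD into a set of facts and adds the corresponding head facts. It uses distinct fresh elements, called \emph{nulls}, for the existential variables. Applying the TGDs of $\Lambda$ exhaustively to $\F$ gives the \emph{chase} $\ch(\F)$. It contains $\F$ and satisfies $\Lambda$, and every homomorphism from $\F$ to a model of $\Lambda$ extends to it. Hence, for a UCQ $Q$, we have $\F,\Lambda\models Q$ iff $\ch(\F)$ satisfies $Q$, iff $Q$ holds after finitely many chase steps from a finite subset of~$\F$. For a background theory, $\ch(\F)$ has the same base facts as $\F$.

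\subsection{Guarded Logics}

The logic $\bgnf$ is built from relational atoms and equalities using $\vee$, $\wedge$, $\exists$, negation of sentences, and \emph{guarded negation} $\alpha\wedge\neg\phi$. The \emph{guard} $\alpha$ is a base atom or an equality, and it contains all free variables of~$\phi$. A formula is \emph{strict} if none of its guards is an equality. Strict formulas may still use equalities in other places, and may still negate sentences.

A $\bfg$ is a TGD whose frontier has at most one variable or is contained in a base atom of the body. It is \emph{strict} if its frontier is empty or is contained in a base atom of the body. A (strict) $\bfg$ can be written in (strict) $\bgnf$.

Adding elements that occur in no $\sigma$-fact does not affect the truth of strict $\bgnf$ sentences, TGDs, or UCQs over $\sigma$. We use this silently when we add or remove auxiliary relations.

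\subsection{Normal Form}

A \emph{base rule} is a sentence $\alpha(\vec x)\rightarrow\chi(\vec x)$, where $\alpha$ is a base atom and $\chi$ is an existential positive formula whose free variables occur in~$\alpha$. Adding distinguished facts cannot violate a base rule. The usual renaming of subformulas moves all other uses of negation into the query.

\begin{proposition}\label{prop:nf}
Given $\F_0$, a finite set $\Sigma$ of strict $\bgnf$ sentences, and a UCQ $Q$, we can compute $\F_0'$, a finite set $\Sigma'$ of base rules, and a UCQ $Q'$, using fresh base relations, such that for every background theory $\Lambda$ over $\sigma$,
\[
\F_0,\Sigma\cup\Lambda\models Q \quad\text{iff}\quad \F_0',\Sigma'\cup\Lambda\models Q'.
\]
The set $\F_0'$ extends $\F_0$ by one fact, and $\Sigma'$ and $Q'$ do not depend on $\F_0$.
\end{proposition}

\begin{proof}
Add a fact $O(a)$, where $O$ is fresh and $a\in\elems{\F_0}$. Replace each negated sentence $\neg\psi$ by $\exists x\,(O(x)\wedge\neg\psi)$, and let $\phi$ be the conjunction of the resulting constraints.

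For each subformula $\nu=\alpha\wedge\neg\psi$ of $\phi$, take a fresh base relation $Y_\nu$ on the variables $\vec x$ of~$\alpha$. For a subformula $\chi$, let $\chi^\circ$ be obtained by replacing each outermost guarded negation $\nu$ by $Y_\nu(\vec x)$. This formula is existential positive. Let $\Sigma'$ consist of $O(x)\rightarrow\phi^\circ$ and, for each $\nu$, the rules
\[
\alpha\rightarrow Y_\nu(\vec x)\vee\psi^\circ
\qquad\text{and}\qquad
Y_\nu(\vec x)\rightarrow\alpha .
\]
Let $Q'$ be the disjunction of $Q$ and all sentences $\exists\vec x\,(Y_\nu(\vec x)\wedge\psi^\circ)$.

In a model of $\Sigma'\wedge\neg Q'$, the atom $Y_\nu(\vec x)$ is equivalent to $\alpha\wedge\neg\psi^\circ$, and hence by induction to~$\nu$. So the model satisfies $\Sigma\wedge\neg Q$. Conversely, a model of $\Sigma\wedge\neg Q$ containing $\F_0$ becomes a model of $\Sigma'\wedge\neg Q'$ when we add $O(a)$ and interpret each $Y_\nu$ by $\nu$. The theory $\Lambda$ mentions none of the new relations.
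\end{proof}

\subsection{Star Queries}

Let $w$ be the maximal arity in the signature. A \emph{step} is a relational atom over the variables $x,y,u_1,\dots,u_w$ in which both $x$ and $y$ occur. It defines a binary relation $\lambda(x,y)$ by quantifying its other variables existentially. The steps form a finite alphabet $\steps$. For $\Delta\subseteq\steps$, the \emph{star atom} $\Delta^*(x,y)$ denotes the reflexive transitive closure of the union of the steps in $\Delta$.

A \emph{star query} is an existential positive sentence built from relational atoms, equalities, and star atoms. We allow empty conjunctions and disjunctions. Star queries are preserved under homomorphisms. We handle them through the following result.

\begin{theorem}[{\citealp[Theorems~3.1 and~3.12]{ABBV18}}]\label{thm:abbv}
Require each distinguished relation to be the transitive closure of a given binary base relation. Then entailment of a UCQ by a finite set of facts and $\bgnf$ constraints is decidable, and its data complexity is in $\conp$.
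\end{theorem}

\begin{corollary}\label{cor:star}
For a finite set $\Sigma$ of base rules and a star query $I$, it is decidable whether $\F_0,\Sigma\models I$. The data complexity is in $\conp$.
\end{corollary}

\begin{proof}
Regard all relations as base relations. For each star atom $\Delta^*$ of $I$, add a base relation $E_\Delta$ and its transitive closure $E_\Delta^+$. Add the constraint $E_\Delta(x,y)\leftrightarrow\bigvee_{\lambda\in\Delta}\lambda(x,y)$, which can be written as base rules. Replace $\Delta^*(x,y)$ by $x=y\vee E_\Delta^+(x,y)$, and apply Theorem~\ref{thm:abbv}.
\end{proof}

\subsection{Order-Theoretic Tools}

A quasi-order is a \emph{well-quasi-order} (wqo) if every subset $X$ has a finite subset $X_0$ such that each member of $X$ lies above a member of $X_0$. Finite products and finite disjoint unions of wqos are wqos. By Higman's lemma \citep{Hig52}, the finite sequences over a wqo form a wqo under embedding. In particular, the words over a finite alphabet form a wqo under the scattered subword order~$\sqsubseteq$.

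A \emph{box} in $(\steps^*)^r$ is a set $L_1\times\dots\times L_r$, where each $L_i$ is a concatenation of \emph{factors} of the form $\{\lambda,\varepsilon\}$ with $\lambda\in\steps$, or $\Delta^*$ with $\Delta\subseteq\steps$. We use the following decomposition. See \citet{ACBJ04} for $r=1$ and \citet{FG09} for products.

\begin{theorem}\label{thm:ideals}
Every subset of $(\steps^*)^r$ that is downward closed for the componentwise subword order is a finite union of boxes.
\end{theorem}

\begin{corollary}\label{cor:wqo}
The downward closed subsets of $(\steps^*)^r$ form a wqo under inclusion.
\end{corollary}

\begin{proof}
A box is described by $r$ words over the finite alphabet of factors. Each factor contains $\varepsilon$, so inserting factors can only enlarge the box. By Higman's lemma, boxes form a wqo under inclusion. A second application of the lemma gives the same for finite unions of boxes.
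\end{proof}

\section{Decidability Results for Background Theories}\label{sec:decid}

Our main result is the following.

\begin{theorem}\label{thm:main}
The problem $\qa(\F_0,\Sigma\cup\Lambda,Q)$ is decidable when $\Sigma$ is a finite set of strict $\bgnf$ sentences, $\Lambda$ is a linear-transitive or joinless-transitive background theory, and $Q$ is a UCQ.
\end{theorem}

The algorithm needs only one property of the background theory.

\begin{definition}
A \emph{rewriting} of a UCQ $Q$ under $\Lambda$ is a star query $Q^*$ such that, for every set of facts $\F$, we have $\F,\Lambda\models Q$ iff $\F$ satisfies $Q^*$. We call $\Lambda$ \emph{star-rewritable} if every UCQ, over $\sigma$ or a larger signature, has a rewriting under $\Lambda$.
\end{definition}

The definition does not ask that $Q^*$ be computable. Theorem~\ref{thm:main} follows from the next two results.

\begin{theorem}\label{thm:rewrite}
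Linear-transitive and joinless-transitive background theories are star-rewritable.
\end{theorem}

\begin{theorem}\label{thm:transfer}
There is a single algorithm that decides $\qa(\F_0,\Sigma\cup\Lambda,Q)$ for all strict $\bgnf$ constraints $\Sigma$, all star-rewritable background theories $\Lambda$, and all UCQs $Q$.
\end{theorem}

We prove Theorem~\ref{thm:transfer} now, and Theorem~\ref{thm:rewrite} in Section~\ref{sec:rewrite}.

\subsection{Deciding $\qa$ Using Invariants (Proof of Theorem~\ref{thm:transfer})}

We search for an over-approximation of the rewriting that is good enough to refute entailment. The idea of enumerating regular invariants in parallel with a proof search is due to \citet{Pac87}, who used it for communication protocols.

Call a star query $I$ \emph{inductive} for $\Lambda$ if the following holds: whenever $\F'$ results from $\F$ by one chase step of $\Lambda$ and $\F'$ satisfies $I$, then $\F$ satisfies $I$.

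\begin{lemma}\label{lem:inductive}
It is decidable whether a given star query $I$ is inductive for a given finite set $\Lambda$ of TGDs.
\end{lemma}

\begin{proof}
We first bound the treewidth of a counterexample. Suppose that $\F$ violates $I$ and $\F\cup K$ satisfies it, where a chase step maps a rule body onto $B\subseteq\F$ and produces the head facts $K$. Let $C=\elems{B\cup K}$.

From the way in which $\F\cup K$ satisfies $I$, we obtain a CQ $E$ that implies $I$ and a homomorphism $h\colon E\to\F\cup K$. To do so, choose true disjuncts, replace each star atom by a chain of steps on fresh variables that follows a witnessing path, and eliminate equalities. Now view $E$ as a set of facts, rename each variable $v$ with $h(v)\in C$ to $h(v)$, and let $h$ be the identity on $C$. Put $\G=(E\setminus K)\cup B$.

A fact of $E$ that $h$ sends into $K$ has all its elements in $C$, so it belongs to $K$ itself. Hence $h$ maps $\G$ into $\F$. It follows that $\G$ violates $I$ and contains none of the nulls of the step. Thus $\G\cup K$ results from $\G$ by a chase step, and it satisfies $I$ because it contains $E$. Removing $C$ and at most $|I|$ further elements from $\G\cup K$ leaves only disjoint chains of atoms. So this finite counterexample has treewidth at most $|I|+|\Lambda|+w$.

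Using two copies of the signature, one for each side of the step, being a counterexample is expressible in monadic second-order logic. Satisfiability for this logic over finite structures of a given treewidth is decidable \citep{Cou90}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
By Proposition~\ref{prop:nf}, we may assume that $\Sigma$ consists of base rules. A \emph{certificate} is a star query $I$ such that:
\begin{enumerate}
\item[(i)] $I$ has the form $Q\vee I'$;
\item[(ii)] $I$ is inductive for $\Lambda$;
\item[(iii)] $\F_0,\Sigma\not\models I$.
\end{enumerate}
These conditions are decidable by Lemma~\ref{lem:inductive} and Corollary~\ref{cor:star}. We claim that a certificate exists iff $\F_0,\Sigma\cup\Lambda\not\models Q$.

Let $I$ be a certificate. By~(iii), some $\M\supseteq\F_0$ satisfies $\Sigma$ and violates $I$. Its chase satisfies $\Lambda$. It also satisfies the base rules $\Sigma$, since it has no new base facts. Suppose that $\ch(\M)$ satisfies~$Q$. Then $Q$, and so $I$ by~(i), holds after finitely many chase steps from a finite subset of~$\M$. By~(ii), that subset satisfies $I$, and therefore so does $\M$. This is a contradiction, so $\ch(\M)$ witnesses non-entailment.

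Conversely, let $\M\supseteq\F_0$ satisfy $\Sigma\cup\Lambda$ and violate $Q$. Let $Q^*$ be a rewriting of $Q$, and put $I=Q\vee Q^*$, which is equivalent to $Q^*$. A chase step does not change which UCQs are entailed under $\Lambda$, so $I$ is inductive. Since $\M$ satisfies $\Lambda$ and violates $Q$, it violates $Q^*$. This gives~(iii).

Entailment is semi-decidable, since $\Sigma$, $\Lambda$, and $Q$ are first-order. The algorithm runs a proof search in parallel with a search for a certificate, and exactly one of the two succeeds.
\end{proof}

\subsection{Consequences for Equality Guards}

Strictness prevents the guarded constraints from applying to the nulls created by $\Lambda$. If there are no such nulls, it can be dropped.

\begin{corollary}\label{cor:full}
The problem $\qa(\F_0,\Sigma\cup\Lambda,Q)$ is decidable for arbitrary $\bgnf$ constraints $\Sigma$ and UCQs $Q$, when $\Lambda$ is a linear-transitive or joinless-transitive background theory of full TGDs.
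\end{corollary}

\begin{proof}
Take a fresh unary base relation $V$, and add $V(a)$ for every $a\in\elems{\F_0}$. Relativize all quantifiers of $\Sigma$ and $Q$ to $V$. Replace each subformula $x=y\wedge\neg\psi(x,y)$, where $x$ and $y$ may coincide, by $x=y\wedge(V(x)\wedge\neg\psi(x,x))$. Add the base rule stating that every element of $V$ occurs in a $\sigma$-fact whose elements all lie in $V$. The new constraints are strict.

A counterexample to the original instance gives one to the new instance by putting every element in $V$. A counterexample to the new instance gives one to the original instance by keeping the $\sigma$-facts over $V$, since this restriction preserves full TGDs. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Data Complexity}

When the constraints and the query are fixed, their rewritings are fixed as well. The background theory then adds nothing to the data complexity of the guarded constraints.

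\begin{theorem}\label{thm:data}
Fix $\Sigma$, $\Lambda$, and $Q$ as in Theorem~\ref{thm:main}. Then $\qa(\F_0,\Sigma\cup\Lambda,Q)$ is in $\conp$. It is in $\ptime$ if $\Sigma$ consists of strict $\bfg$s, and in $\nl$ if $\Sigma$ is empty.
\end{theorem}

All three bounds are attained. A disjunctive base rule and a UCQ express non-3-colorability. The rule $G(x,y,z)\wedge A(x)\wedge A(y)\rightarrow A(z)$ expresses path system accessibility. A transitivity axiom expresses reachability.

The $\ptime$ bound reduces to the following statement about the original setting of \citet{ABBV18}. It needs neither strictness nor coveredness, and we prove it in Appendix~\ref{app:ptime}.

\begin{proposition}\label{prop:ptime}
Let all distinguished relations be binary, and let $\Lambda$ consist of their transitivity axioms. For fixed $\bfg$s $\Sigma$ and a fixed UCQ $Q$, the problem $\qa(\F_0,\Sigma\cup\Lambda,Q)$ is in $\ptime$.
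\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:data}]
If $\Sigma$ is empty, we evaluate a fixed star query on $\F_0$, which is in $\nl$.

For the $\conp$ bound, assume by Proposition~\ref{prop:nf} that $\Sigma$ consists of base rules, and let $Q^*$ be a rewriting of $Q$. If $\M$ satisfies $\Sigma\wedge\neg Q^*$, then $\ch(\M)$ satisfies $\Sigma\cup\Lambda$ and violates $Q$. If $\M$ satisfies $\Sigma\cup\Lambda$ and violates $Q$, then it violates $Q^*$. So the problem is to decide whether $\F_0,\Sigma\models Q^*$, and Corollary~\ref{cor:star} applies.

For the $\ptime$ bound, we may assume that every rule has a base guard. Indeed, for an empty frontier we can use an atom $O(y)$ with $O$ and $y$ fresh, after adding one $O$-fact to $\F_0$. Consider a rule $\phi(\vec x,\vec y)\rightarrow\exists\vec z\,\psi(\vec x,\vec z)$ with frontier $\vec x$ and guard $\alpha$. Take fresh unary relations $N_i$ and a rewriting of
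\[
\exists\vec x\,\vec y\,\Big(\phi\wedge\bigwedge\nolimits_i N_i(x_i)\Big).
\]
Unary relations do not occur in steps, so we can eliminate the $N_i$ by replacing each atom $N_i(v)$ with $v=x_i$, treating $\vec x$ as new free variables. This gives a formula $\phi^*(\vec x)$. For all $\F$ and all $\vec a$ over $\elems{\F}$, the set $\F$ satisfies $\phi^*(\vec a)$ iff $\ch(\F)$ satisfies $\exists\vec y\,\phi(\vec a,\vec y)$. Let $\Sigma^*$ consist of the rules $\alpha\wedge\phi^*\rightarrow\exists\vec z\,\psi$.

Every model of $\Sigma\cup\Lambda$ satisfies $\Sigma^*$, because its chase maps back to it by a homomorphism that fixes its elements. Conversely, if $\M$ satisfies $\Sigma^*$, then $\ch(\M)$ satisfies $\Sigma$. To see this, take a match of a body in $\ch(\M)$. Its guard is a fact of $\M$, so its frontier tuple lies in $\M$ and satisfies $\phi^*$ there. Hence the head already holds in $\M$. It follows as above that $\F_0,\Sigma\cup\Lambda\models Q$ iff $\F_0,\Sigma^*\models Q^*$, where $Q^*$ is a rewriting of $Q$.

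Now regard all relations as base relations. For each star atom $\Delta^*$, add a transitive distinguished relation $T_\Delta$ and the rules $\lambda\rightarrow T_\Delta(x,y)$ for $\lambda\in\Delta$. Replace $\Delta^*(x,y)$ by $x=y\vee T_\Delta(x,y)$. This preserves entailment: star atoms occur only in bodies and in the query, so in a counterexample we can shrink each $T_\Delta$ to its least possible value. After splitting disjunctions and eliminating equalities, we have a fixed instance of Proposition~\ref{prop:ptime}.
\end{proof}

\section{Rewriting into Star Queries (Proof of Theorem~\ref{thm:rewrite})}\label{sec:rewrite}

Fix a linear-transitive or joinless-transitive theory $\Lambda$ and a UCQ $Q$ without equalities. The division of the signature plays no role in this section.

Applying transitivity backwards replaces an atom $T(x,z)$ by $T(x,y)\wedge T(y,z)$. Repeating this produces arbitrarily large queries. However, only one of the two new atoms has to be a fact, since the other may shrink to an equality. We record this information in the queries.

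A \emph{pattern} is a finite list of relational atoms, each marked \emph{firm} or \emph{soft}. A map \emph{collapses} an atom if it gives the same value to all variables of that atom. A \emph{match} of a pattern in $\F$ maps its variables to $\elems{\F}$ so that every firm atom becomes a fact of $\F$, and every soft atom becomes a fact of $\F$ or is collapsed. A \emph{homomorphism} sends all atoms to facts. A pattern is \emph{sound} if every model of $\Lambda$ in which it has a match satisfies $Q$.

The \emph{incidence graph} of a pattern has a node for each atom in the list and for each variable. It has one edge between an atom and each of its distinct variables. Its connected components are the \emph{components} of the pattern. The \emph{cycle rank} of a connected graph with $n$ nodes and $e$ edges is $e-n+1$. A pattern is \emph{$k$-bounded} if each component has at most $k$ firm atoms and cycle rank at most~$k$. The number of components is not restricted.

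\begin{proposition}\label{prop:patterns}
There is a number $k$ such that, whenever $\F,\Lambda\models Q$, some sound $k$-bounded pattern has a match in $\F$.
\end{proposition}

The two kinds of theory need different proofs, given in Sections~\ref{sec:joinless} and~\ref{sec:linear}. Section~\ref{sec:conclude} then derives the rewriting.

\subsection{Bounded Patterns for Joinless Rules}\label{sec:joinless}

Let $\Lambda$ be joinless-transitive. We replace each joinless rule $\phi(\vec x)\rightarrow\exists\vec z\,\psi(\vec x,\vec z)$, where $\vec x$ lists all body variables in order, by
\[
\phi(\vec x)\rightarrow W(\vec x),\qquad
W(\vec x)\rightarrow\exists\vec z\,W'(\vec x,\vec z),\qquad
W'(\vec x,\vec z)\rightarrow A\quad\text{for each atom $A$ of $\psi$},
\]
with fresh relations $W$ and $W'$. The new rules imply the old one, and every model of the old rule expands to a model of the new ones. So entailment and soundness over the original signature are unchanged. Apart from transitivity axioms, we now have two kinds of rules:
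\begin{itemize}
\item \emph{product rules} $B_1(\vec x_1)\wedge\dots\wedge B_r(\vec x_r)\rightarrow W(\vec x_1,\dots,\vec x_r)$, with no repeated variable in the body;
\item \emph{simple rules}, with one body atom that has no repeated variable, and one head atom.
\end{itemize}
Each chase step adds at most one fact.

The \emph{position graph} of a pattern is its incidence graph with one edge for each \emph{occurrence} of a variable in an atom. The \emph{weight} of a component is $2\beta+s$, where $\beta$ is the cycle rank of its position graph and $s$ is its number of firm atoms. The weight of a pattern is the largest weight of its components. A pattern of weight at most $k$ is $k$-bounded. We say that $P'$ \emph{implies} $P$ if $P$ has a match in every model of $\Lambda$ in which $P'$ has one.

\begin{lemma}[Backward Step Lemma]\label{lem:back}
Let $k\ge1$, and let a chase step add a new fact $\alpha$ to $\F$. Let $P$ be a pattern of weight at most $k$ with a homomorphism $h$ to $\F\cup\{\alpha\}$. Then some pattern of weight at most $k$ implies $P$ and has a homomorphism to $\F$.
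\end{lemma}

\begin{proof}
We use induction on the number of atoms that $h$ sends to $\alpha$. If there are none, we are done. Otherwise we remove at least one of them. Any atoms that we add will be sent to premises of the step, which lie in $\F$.

\medskip\noindent\emph{Transitivity axioms.}
Let $\alpha=T(a,c)$ be derived from $T(a,b)$ and $T(b,c)$, and let $h$ send $T(u,v)$ to $\alpha$. Replace this atom by $T(u,y)$, with the same mark, and a soft atom $T(y,v)$. Here $y$ is fresh and is sent to $b$. This subdivides an edge of the position graph, so the weight is unchanged.

Consider a match of the new pattern in a model of $\Lambda$. If one of the two new atoms becomes a fact, then so does $T(u,v)$. Otherwise both are collapsed, and $T(u,v)$ is soft and collapsed. So the new pattern implies $P$.

\medskip\noindent\emph{Simple rules.}
We use piece unification \citep{BLMS11}. Let the rule be $B(\vec x)\rightarrow\exists\vec z\,A$. Call a variable of $P$ \emph{inner} if $h$ sends it to a null of this step. Choose an atom sent to $\alpha$. Let $\Pi$ be the least set of atoms that contains it and is closed under sharing an inner variable.

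The nulls occur only in $\alpha$, so all atoms of $\Pi$ are sent to $\alpha$. An inner variable of $\Pi$ occurs only in $\Pi$, and only at positions where $A$ has one particular existential variable. All other variable occurrences in $\Pi$ are at positions where $A$ has a frontier variable.

For each frontier variable $x$, identify all variables that occur in $\Pi$ at a position of $x$, and call the result $v_x$. The identified variables have the same image under $h$. For every other $x$ in $\vec x$, let $v_x$ be fresh. Replace $\Pi$ by the atom $B(\vec v)$, which is firm iff $\Pi$ contains a firm atom. This atom is sent to the premise of the step.

Consider a match of the new pattern in a model of $\Lambda$. If $B(\vec v)$ becomes a fact, the rule supplies values for the inner variables of $\Pi$ that turn every atom of $\Pi$ into a fact. Otherwise $B(\vec v)$ is soft and collapsed to a value $d$. Then all atoms of $\Pi$ are soft, and we collapse them by sending their inner variables to $d$. So the new pattern implies $P$.

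The position graph changes in three stages. First, the connected subgraph formed by $\Pi$ and its inner variables is contracted to one node. Second, edges at that node that belong to the same frontier variable are merged, together with their other endpoints. Each such merge, a fold in the sense of \citet{Sta83}, removes one edge and at most one node. Third, a leaf is attached for each fresh variable. No stage disconnects the component or increases its cycle rank. The number of firm atoms does not increase either.

\medskip\noindent\emph{Product rules.}
Call a variable \emph{pendant} if it has only one occurrence in the pattern. Call a position of an atom \emph{live} if its variable is not pendant. As long as some soft atom has at most one live position, delete it. This does not increase the weight, and any match of the smaller pattern extends by collapsing the deleted atom. So we may assume that every soft atom has at least two live positions, and that some atom $\pi=W(\vec u_1,\dots,\vec u_r)$ is still sent to $\alpha$.

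Replace $\pi$ by $B_1(\vec u_1),\dots,B_r(\vec u_r)$. Let $j$ be the number of these atoms that have a live position. If $j=1$, the one atom with a live position inherits the mark of $\pi$. All other new atoms are firm.

Consider a match of the new pattern in a model of $\Lambda$. If all new atoms become facts, so does $\pi$. Otherwise $j=1$, the atom $\pi$ is soft, and the atom holding its live positions is collapsed to a value~$d$. The remaining variables of $\pi$ are pendant, so we may send them to $d$ as well. This collapses $\pi$ and affects no other atom of $P$. So the new pattern implies $P$.

It remains to bound the weight. A new atom without live positions forms a component of weight~$1$. If $j\le1$, the weight does not otherwise increase. So let $j\ge2$. Remove the pendant variables from the position graph, which does not affect cycle ranks. Define the \emph{excess} of a node $v$ to be $\deg(v)-1$ if $v$ is a firm atom, and $\deg(v)-2$ otherwise. In a connected graph of cycle rank $\beta$ we have $\sum_v(\deg(v)-2)=2\beta-2$. Hence the weight of a component is $2$ plus the total excess of its nodes.

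In the component of $\pi$, variables and soft atoms have degree at least $2$, and firm atoms have degree at least $1$. So every excess is nonnegative. If $\pi$ has degree $d$, its excess is at least $d-2$. It is replaced by $j$ firm atoms whose degrees are positive and sum to $d$. Their excesses are nonnegative and sum to $d-j\le d-2$. All other excesses stay the same. The component may fall apart, but none of the parts has larger total excess, and so none has larger weight.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:patterns} for joinless-transitive theories]
View the disjuncts of $Q$ as patterns with only firm atoms. They are sound. Let $k\ge1$ bound their weights. If $\F,\Lambda\models Q$, then one of them has a homomorphism to the result of finitely many chase steps from a finite subset of $\F$. Apply Lemma~\ref{lem:back} to these steps in reverse order. We obtain a sound pattern of weight at most $k$ with a homomorphism to $\F$. In particular, it uses no auxiliary relation.
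\end{proof}

\subsection{Bounded Patterns for Linear Rules}\label{sec:linear}

For linear rules the preceding argument fails, because a body such as $T(x,x)$ adds a cycle each time it is applied backwards. We instead obtain the pattern from a covering of $\F$, described by group labels as in \citet{GT77}. The main point is that each atom of the query needs only one extra cycle of $\F$ to be preserved, however often such rules were used to derive it.

Let $\Lambda$ be linear-transitive and suppose that $\F,\Lambda\models Q$. We may assume that $\F$ is finite, and that finitely many chase steps lead from $\F$ to a set $\F'$ satisfying $Q$. Let $\Gamma$ be the free group with one generator $e_{\alpha,a}$ for each fact $\alpha\in\F$ and each element $a$ of $\alpha$.

We will give each fact $\alpha\in\F'$ a \emph{labelling} $\ell_\alpha$, which maps the elements of $\alpha$ to $\Gamma$. Suppose that $\Gamma$ acts on a set $X$ from the right. For $\xi\in X$, let $\alpha^\xi$ be the atom obtained from $\alpha$ by replacing each element $a$ with the variable $(a,\xi\ell_\alpha(a))$.

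\begin{lemma}[Lifting Lemma]\label{lem:lift}
We can assign to each $\alpha\in\F'$ a labelling $\ell_\alpha$, a fact $o_\alpha\in\F$, and elements $\gamma_\alpha,\delta_\alpha\in\Gamma$, with $\ell_\alpha(a)=e_{\alpha,a}$ when $\alpha\in\F$, so that the following holds.

Let $\Gamma$ act on $X$, and let $\M$ be a structure satisfying $\Lambda$. Let $g$ map $\elems{\F}\times X$ into $\M$ so that each $\alpha^\xi$ with $\alpha\in\F$ becomes a fact of $\M$ or is collapsed. Then $g$ extends to $\elems{\F'}\times X$ so that, for all $\alpha\in\F'$ and $\xi\in X$:
\begin{enumerate}
\item[(a)] $g(\alpha^\xi)$ is a fact of $\M$ or is collapsed;
\item[(b)] if $\xi\gamma_\alpha=\xi$ and $g(o_\alpha^{\xi\delta_\alpha})$ is a fact of $\M$, then $g(\alpha^\xi)$ is a fact of $\M$.
\end{enumerate}
\end{lemma}

\begin{proof}
We follow the chase steps and assign the data to a fact when it first appears. The data will not depend on $X$, $\M$, or $g$. We also maintain:
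\begin{enumerate}
\item[(c)] if $\ell_\alpha$ is not constant, then $\gamma_\alpha=1$.
\end{enumerate}
For $\alpha\in\F$, take $o_\alpha=\alpha$ and $\gamma_\alpha=\delta_\alpha=1$.

\medskip\noindent\emph{Linear rules.}
Let $\beta$ be the premise of the step, and fix an element $b$ of $\beta$. Extend $\ell_\beta$ by giving each new null the value $\ell_\beta(b)$. Each new fact $\alpha$ takes the restriction of this map as its labelling, and inherits $o$, $\gamma$, and $\delta$ from $\beta$. If $\ell_\alpha$ is not constant then neither is $\ell_\beta$, so (c) holds.

Fix $\xi\in X$. If $g(\beta^\xi)$ is a fact, it matches the body of the rule, because equal elements of $\beta$ give equal variables of $\beta^\xi$. We then send the variables $(n,\xi\ell_\beta(b))$, for the new nulls $n$, to witnesses for the head in $\M$. Every new $g(\alpha^\xi)$ is then a fact. Otherwise $g(\beta^\xi)$ is collapsed to a value $d$. We send these variables to $d$, and every new $g(\alpha^\xi)$ is collapsed. Since $\xi\mapsto\xi\ell_\beta(b)$ is a bijection, each new variable receives exactly one value. Conditions (a) and (b) follow from those for $\beta$.

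\medskip\noindent\emph{Transitivity axioms.}
Let $\alpha=T(a,c)$ be derived from $\beta=T(a,b)$ and $\beta'=T(b,c)$. Put
\[
u=\ell_\beta(a),\qquad t=\ell_\beta(b)\,\ell_{\beta'}(b)^{-1},\qquad v=t\,\ell_{\beta'}(c).
\]
The second variable of $\beta^\xi$ is the first variable of $(\beta')^{\xi t}$. Therefore
\[
\theta_\xi=T\big(g(a,\xi u),\,g(c,\xi v)\big)
\]
is a fact of $\M$ or is collapsed. It is a fact as soon as $g(\beta^\xi)$ or $g((\beta')^{\xi t})$ is one.

If $u=v$, let $\ell_\alpha$ be constantly $u$, and let $\alpha$ inherit $o$, $\gamma$, and $\delta$ from $\beta$. Then $g(\alpha^\xi)=\theta_\xi$, and (a)--(c) hold.

If $u\ne v$, then $\ell_\beta$ or $\ell_{\beta'}$ is not constant. If $\ell_\beta$ is not constant, put $(o_\alpha,\delta_\alpha)=(o_\beta,\delta_\beta)$. Otherwise put $(o_\alpha,\delta_\alpha)=(o_{\beta'},t\delta_{\beta'})$. By (b) and (c) for the chosen premise, $\theta_\xi$ is a fact whenever $g(o_\alpha^{\xi\delta_\alpha})$ is one. There are two subcases.
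\begin{itemize}
\item If $a\ne c$, put $\ell_\alpha(a)=u$, $\ell_\alpha(c)=v$, and $\gamma_\alpha=1$. Then $g(\alpha^\xi)=\theta_\xi$, and (a)--(c) hold.
\item If $a=c$, put $\ell_\alpha(a)=u$ and $\gamma_\alpha=vu^{-1}$. The atom $\alpha^\xi$ has only one variable, which gives (a) and (c). If $\xi\gamma_\alpha=\xi$, then $\xi v=\xi u$, so $g(\alpha^\xi)=\theta_\xi$. This gives (b).\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:patterns} for linear-transitive theories]
Let $s$ bound the number of atoms in a disjunct of $Q$, and put $k=s(w+1)$. Let $S\subseteq\F'$ be the image of a disjunct of $Q$. Let $H$ be the subgroup of $\Gamma$ generated by the elements $\gamma_\alpha$ and $\ell_\alpha(a)$, for $\alpha\in S$ and $a$ in $\alpha$. There are at most $k$ of these generators. Let $X$ be the set of right cosets of $H$, and let $\xi_0=H$.

Consider the atoms $\alpha^\xi$ for all $\alpha\in\F$ and $\xi\in X$. Mark $o_\alpha^{\xi_0\delta_\alpha}$ as firm for each $\alpha\in S$, and mark all other atoms as soft. Suppose that $g$ is a match of this possibly infinite family in a model of~$\Lambda$, and extend it by Lemma~\ref{lem:lift}. Since $H$ fixes $\xi_0$, the map $a\mapsto g(a,\xi_0)$ sends each $\alpha\in S$ to $g(\alpha^{\xi_0})$, which is a fact by (b). So the model satisfies $Q$. Each atom of the family imposes a first-order condition on its variables. By compactness, some finite subfamily $P$ is a sound pattern.

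The projection $(a,\xi)\mapsto a$ is a homomorphism from $P$ to $\F$, and $P$ has at most $s$ firm atoms. To bound its cycle rank, let $Y$ be the connected graph on $X$ with one edge from $\xi$ to $\xi e$ for each $\xi\in X$ and each free generator $e$. A closed walk at $\xi_0$ spells an element of $H$. Up to backtracking, it is therefore a concatenation of the closed walks that spell the generators of $H$ and their inverses. Hence the cycle space of $Y$ over $\mathbb{Z}_2$ has dimension at most $k$.

Map the incidence graph of $P$ to $Y$ by sending both $\alpha^\xi$ and $(a,\xi)$ to $\xi$. The edge between $\alpha^\xi$ and $(a,\xi e_{\alpha,a})$ goes to the edge of $Y$ given by $\xi$ and $e_{\alpha,a}$. This map is injective on edges, so it embeds the cycle space of the incidence graph into that of $Y$. Thus every component of $P$ has cycle rank at most $k$.
\end{proof}

\subsection{Concluding the Proof}\label{sec:conclude}

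We first describe connected bounded patterns by tuples of words. For a word $\rho=\lambda_1\cdots\lambda_n$ over $\steps$, let $\widehat\rho$ be the composition of the relations $\lambda_i(x,y)\vee x=y$. For the empty word this is equality. A \emph{skeleton} $\Theta$ is a pattern together with a list of pairs of variables $(x_1,y_1),\dots,(x_r,y_r)$, which need not occur in the pattern. For words $\vec\rho=(\rho_1,\dots,\rho_r)$, the sentence $\Theta[\vec\rho\,]$ says that the variables have values that form a match of the pattern and satisfy $\widehat\rho_i(x_i,y_i)$ for all $i$.

\begin{lemma}[Skeleton Lemma]\label{lem:skeleton}
For each $k$ there is a finite set of skeletons with the following property. For every connected $k$-bounded pattern $P$, there are $\Theta$ in this set and words $\vec\rho$ such that $P$ has a match in exactly those sets of facts that satisfy $\Theta[\vec\rho\,]$.
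\end{lemma}

\begin{proof}
If $P$ has no firm atom, it always has a match, and we use the empty skeleton. Otherwise, repeatedly delete a soft atom that shares at most one variable with the other atoms. The pattern stays connected and $k$-bounded. It has a match in the same sets of facts, since a deleted atom can be collapsed.

Remove from the incidence graph the variables that occur in only one atom. Every remaining node other than a firm atom has degree at least $2$. We have $\sum_v(\deg(v)-2)\le2k-2$, and each firm atom contributes at least $-2$ to this sum. So the nodes of degree at least $3$ contribute at most $4k$. Call a node a \emph{hub} if it is a firm atom or has degree at least $3$. There are at most $5k$ hubs, and their degrees sum to at most $14k$. The edges therefore split into at most $7k$ paths that begin and end at hubs and have no hub in between.

On each such path, the atoms that are not hubs form a chain $v_0,A_1,v_1,\dots,A_n,v_n$. Each $A_i$ is soft and contains the distinct variables $v_{i-1}$ and $v_i$. Its other variables occur in no other atom, and $v_1,\dots,v_{n-1}$ occur only in the chain. So the chain expresses $\widehat\rho(v_0,v_n)$ for some word $\rho$ over~$\steps$. Let $\Theta$ consist of the hub atoms and the endpoint pairs of the chains. Up to renaming, there are finitely many skeletons with at most $5k$ atoms and $7k$ pairs.
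\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rewrite}]
Take $k$ from Proposition~\ref{prop:patterns}. Let $\W$ be the set of all pairs $(\Theta,\vec\rho\,)$ with $\Theta$ in the finite set of Lemma~\ref{lem:skeleton}. Order pairs with the same skeleton by the componentwise subword order. For a set of facts $\F$, put
\[
Z(\F)=\{(\Theta,\vec\rho\,)\in\W : \F\text{ violates }\Theta[\vec\rho\,]\}.
\]
If $\rho'\sqsubseteq\rho$, then $\widehat{\rho'}\subseteq\widehat\rho$. Hence $Z(\F)$ is downward closed. By Corollary~\ref{cor:wqo}, and since there are finitely many skeletons, the sets $Z(\F)$ form a wqo under inclusion.

Call $\F$ \emph{negative} if $\F,\Lambda\not\models Q$. There are then finitely many negative sets $\F_1,\dots,\F_m$ such that every negative $\F$ has $Z(\F_i)\subseteq Z(\F)$ for some $i$.

Conversely, suppose that $Z(\F_i)\subseteq Z(\F)$. By Lemma~\ref{lem:skeleton}, every connected $k$-bounded pattern with a match in $\F$ has a match in $\F_i$. The same holds for all $k$-bounded patterns, since components are matched independently. No sound pattern has a match in the negative set $\F_i$. So no sound $k$-bounded pattern has a match in $\F$, and $\F$ is negative by Proposition~\ref{prop:patterns}.

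We have shown that
\[
\F,\Lambda\models Q
\quad\text{iff}\quad
\F\text{ satisfies }\bigwedge_{i=1}^m\ \bigvee_{(\Theta,\vec\rho\,)\in Z(\F_i)}\Theta[\vec\rho\,].
\]
By Theorem~\ref{thm:ideals}, each disjunction splits into finitely many parts, in each of which $\Theta$ is fixed and $\vec\rho$ ranges over a box $L_1\times\dots\times L_r$. Such a part says that the pattern of $\Theta$ has a match in which each pair $(x_j,y_j)$ is joined by the composition of the factors of $L_j$. Here $\{\lambda,\varepsilon\}$ is read as $\lambda(x,y)\vee x=y$, and $\Delta^*$ as a star atom. A soft atom is the disjunction of an atom and a conjunction of equalities. So each part is a star query, and hence so is the whole sentence.
\end{proof}

\section{Undecidability Results}\label{sec:undec}

We now show that three of the restrictions in Theorem~\ref{thm:main} cannot be dropped.

\begin{proposition}\label{prop:undec}
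The problem $\qa(\F_0,\Sigma\cup\Lambda,Q)$ is undecidable in each of the following cases:
\begin{enumerate}
\item[(i)] $\Sigma$ is empty, and $\Lambda$ may contain both linear and joinless TGDs;
\item[(ii)] $\Sigma$ is in $\bgnf$ but need not be strict, and $\Lambda$ is a fixed background theory that is both linear-transitive and joinless-transitive;
\item[(iii)] $\Sigma$ is strict, and $\Lambda$ is as in~(ii) except that one of its heads uses a base relation.
\end{enumerate}
\end{proposition}

\begin{proof}
For~(i), regard all relations as distinguished. Any TGD $B_1(\vec u_1)\wedge\dots\wedge B_r(\vec u_r)\rightarrow\exists\vec z\,\psi$ can be replaced by two rules using a fresh relation $W$. The first is the product rule $\bigwedge_iB_i(\vec x_i)\rightarrow W(\vec x_1,\dots,\vec x_r)$, and the second is the linear rule $W(\vec u_1,\dots,\vec u_r)\rightarrow\exists\vec z\,\psi$. So the problem contains $\qa$ for arbitrary TGDs.

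For~(ii) and~(iii), we adapt the tiling reduction of \citet[Theorem~6.2]{ABBV18}. It is undecidable whether $\mathbb{N}^2$ can be colored from a given finite set of colors while avoiding given horizontal and vertical pairs \citep{Ber66}. Let $\F_0=\{S(a_0,a_1)\}$, and let $\Lambda$ consist of the transitivity of $T$ and the rules
\begin{align*}
S(x,y)&\rightarrow\exists z\,S(y,z), & S(x,y)&\rightarrow T(x,y),\\
T(x,y)&\rightarrow T(y,x), & T(x,y)&\rightarrow\exists z\,G(x,y,z).
\end{align*}
Take a unary base relation $C_c$ for each color $c$. For~(ii), the relations $S$, $T$, and $G$ are distinguished, and $\Sigma$ is $\neg\exists z\,(z=z\wedge\neg\bigvee_cC_c(z))$. For~(iii), the relation $G$ is a base relation, and $\Sigma$ is $G(x,y,z)\rightarrow\bigvee_cC_c(z)$. For each forbidden horizontal pair $(c,c')$, the query has as a disjunct the existential closure of
\[
G(x,y,z)\wedge S(x,x')\wedge G(x',y,z')\wedge C_c(z)\wedge C_{c'}(z').
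\]
It has a similar disjunct, advancing $y$ instead of $x$, for each forbidden vertical pair.

A counterexample to entailment contains an infinite $S$-walk $a_0,a_1,\dots$, and $T$ holds of all pairs on this walk. Choosing a fact $G(a_i,a_j,z_{ij})$ and a color of $z_{ij}$ for all $i,j$ gives a valid coloring. Conversely, a valid coloring gives a counterexample on distinct elements $a_i$ and $z_{ij}$. It has the facts $S(a_i,a_{i+1})$, $T(a_i,a_j)$, and $G(a_i,a_j,z_{ij})$, the prescribed color on each $z_{ij}$, and an arbitrary color on each $a_i$.
\end{proof}

\paragraph{Related undecidability results.}
Two further limits follow from \citet{ABBV18}. Inclusion dependencies are both linear and joinless. By their Theorem~6.2, we therefore cannot allow disjunction in the heads of background rules. By their Theorem~6.1, we cannot replace transitivity axioms by assertions that one relation is the transitive closure of another. So the extension proved here is specific to transitivity.

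\section{Conclusion}\label{sec:conc}

Transitive relations can serve as guards, and can be populated by unguarded products, without making query answering undecidable. It suffices that the rules concerned derive only distinguished facts and are all linear or all joinless. They can then interact recursively with strict base-guarded constraints, at no cost in data complexity. Theorem~\ref{thm:transfer} gives the same decidability conclusion for any other background theory that turns out to be star-rewritable.

Our algorithm is an unbounded search, and we have not determined the combined complexity. In particular, we do not claim that the $\twoexp$ bound for transitivity alone carries over. We have also not treated constants in the rules, or entailment over finite sets of facts.

\appendix

\section{Proof of Proposition~\ref{prop:ptime}: $\ptime$ Data Complexity without Coveredness}\label{app:ptime}

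We saturate the guarded sets of $\F_0$ with small entailed queries, as in Datalog rewritings of frontier-guarded TGDs \citep{BBtC18}. In this appendix, sets of facts may be empty. We write $\N^t$ for the result of closing the distinguished relations of $\N$ under transitivity. Let $n$ bound the arities and the number of variables in any body of $\Sigma$ or disjunct of $Q$.

An \emph{interface} is a subset $C$ of $\elems{\F_0}$ that has at most one element or is the set of elements of a base fact of $\F_0$. A \emph{fragment at $C$} is a set of facts over $C$ and $n$ fixed placeholders. It \emph{holds} in $\N$ if it has a homomorphism to $\N$ that fixes the elements of $C$. There are linearly many interfaces, and each has a bounded number of fragments. The disjuncts of $Q$ are fragments at $\emptyset$.

\begin{lemma}[Replacement Lemma]\label{lem:replace}
Let $C$ be an interface with $\elems{\N_1}\cap\elems{\N_2}\subseteq C$. Suppose that every fragment at $C$ that holds in $\N_1^t$ also holds in $(\N_1')^t$. Let $Y$ be a set with at most $n$ elements outside $C\cup\elems{\N_2}$. Then the facts of $(\N_1\cup\N_2)^t$ over $Y$ have a homomorphism to $(\N_1'\cup\N_2)^t$ that fixes the elements of $C\cup\elems{\N_2}$.
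\end{lemma}

\begin{proof}
Let $f$ be the set of facts of $\N_1^t$ over $C\cup Y$. It has at most $n$ elements outside $C$, and none of them occurs in $\N_2$. Up to renaming, $f$ is thus a fragment at $C$. So it has a homomorphism $h$ to $(\N_1')^t$ that fixes $C$, and we extend $h$ by the identity on $\elems{\N_2}$.

Consider a $T$-path in $\N_1\cup\N_2$ between elements of $Y$, where $T$ is distinguished. Each maximal segment inside $\N_1$ has its endpoints in $C\cup Y$, so it can be replaced by one fact of $f$. Hence all facts of $(\N_1\cup\N_2)^t$ over $Y$ belong to $(f\cup\N_2)^t$. The map $h$ sends this set into $(\N_1'\cup\N_2)^t$.
\end{proof}

\paragraph{The algorithm.}
For each interface $C$ we maintain a set of fragments, which is initially empty. Let $\D_C$ be their union, with fresh elements for the placeholders of each fragment, and let $\D=\F_0\cup\bigcup_C\D_C$. Let $\U_C$ be the chase of $\D_C$ under $\Sigma\cup\Lambda$, using separate nulls for each~$C$. We repeatedly add to the set for $C$ any fragment at $C$ that holds in $\D^t$ or in $\U_C$. When nothing changes, we accept iff $\D^t$ satisfies $Q$.

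There are linearly many additions. Testing a fragment in $\D^t$ takes polynomial time. Whether a fragment holds in $\U_C$ depends only on data of bounded size, up to renaming the elements of $C$, so the answer can be read from a fixed finite table. The algorithm therefore runs in polynomial time.

\paragraph{Correctness.}
Let $\M\supseteq\F_0$ be a model of $\Sigma\cup\Lambda$. By induction, every added fragment holds in $\M$, because $\D^t$ and $\U_C$ have homomorphisms to $\M$ that fix the elements of $\F_0$. So if the algorithm accepts, then $Q$ is entailed.

For the converse, consider the final state and put $\M=(\F_0\cup\bigcup_C\U_C)^t$. Every fragment at $C$ that holds in $\U_C$ holds in $\D_C$. We can therefore use Lemma~\ref{lem:replace} to replace the sets $\U_C$ by the sets $\D_C$, one at a time. This shows that every fragment that holds in $\M$ holds in $\D^t$, and hence in the set $\D_C$ of its interface. In particular, if the algorithm rejects, then $\M$ violates $Q$.

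It remains to show that $\M$ satisfies $\Sigma$. Take a homomorphism from a rule body to $\M$. The image of the frontier has at most one element or lies in a base fact. Every element of $\F_0$ occurs in some $\D_C$, and every base fact of $\F_0$ belongs to some $\D_C$. So the image of the frontier lies in $\elems{\U_C}$ for some $C$.

Apply Lemma~\ref{lem:replace} with $\N_1=\F_0\cup\bigcup_{C'\ne C}\U_{C'}$ and $\N_1'=\N_2=\U_C$. Its hypothesis holds because every fragment at $C$ that holds in $\M$ holds in $\D_C\subseteq\U_C$. We obtain a homomorphism from the body to $\U_C$ with the same values on the frontier. As $\U_C$ satisfies $\Sigma$, the head holds in $\U_C$, and so in $\M$. This proves Proposition~\ref{prop:ptime}.\qed

\begin{thebibliography}{99}

\bibitem[Abdulla et~al.(2004)]{ACBJ04}
Abdulla, P.~A., Collomb-Annichini, A., Bouajjani, A., \& Jonsson, B. (2004).
Using forward reachability analysis for verification of lossy channel systems.
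\emph{Formal Methods in System Design}, 25(1).

\bibitem[Amarilli et~al.(2018)]{ABBV18}
Amarilli, A., Benedikt, M., Bourhis, P., \& Vanden~Boom, M. (2018).
Query answering with transitive and linear-ordered data.
\emph{JAIR}, 63. Theorem numbers refer to the corrected version, arXiv:2202.08555 (2022).

\bibitem[Baget et~al.(2015)]{BBMR15}
Baget, J.-F., Bienvenu, M., Mugnier, M.-L., \& Rocher, S. (2015).
Combining existential rules and transitivity: Next steps.
In \emph{IJCAI}. Extended version, arXiv:1504.07443.

\bibitem[Baget et~al.(2011)]{BLMS11}
Baget, J.-F., Lecl\`ere, M., Mugnier, M.-L., \& Salvat, E. (2011).
On rules with existential variables: Walking the decidability line.
\emph{Artificial Intelligence}, 175(9--10).

\bibitem[B\'ar\'any et~al.(2018)]{BBtC18}
B\'ar\'any, V., Benedikt, M., \& ten Cate, B. (2018).
Some model theory of guarded negation.
\emph{Journal of Symbolic Logic}, 83(4).

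\bibitem[B\'ar\'any et~al.(2015)]{BtCS15}
B\'ar\'any, V., ten Cate, B., \& Segoufin, L. (2015).
Guarded negation. \emph{Journal of the ACM}, 62(3).

\bibitem[Beeri and Vardi(1981)]{BV81}
Beeri, C., \& Vardi, M.~Y. (1981).
The implication problem for data dependencies. In \emph{ICALP}.

\bibitem[Benedikt et~al.(2016)]{BBV16}
Benedikt, M., Bourhis, P., \& Vanden~Boom, M. (2016).
A step up in expressiveness of decidable fixpoint logics. In \emph{LICS}.

\bibitem[Berger(1966)]{Ber66}
Berger, R. (1966).
The undecidability of the domino problem. \emph{Memoirs of the AMS}, 66.

\bibitem[Bourhis et~al.(2017)]{BMP17}
Bourhis, P., Morak, M., \& Pieris, A. (2017).
Making cross products and guarded ontology languages compatible. In \emph{IJCAI}.

\bibitem[Courcelle(1990)]{Cou90}
Courcelle, B. (1990).
The monadic second-order logic of graphs I: Recognizable sets of finite graphs.
\emph{Information and Computation}, 85(1).

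\bibitem[Danielski and Kiero\'nski(2019)]{DK19}
Danielski, D., \& Kiero\'nski, E. (2019).
Finite satisfiability of unary negation fragment with transitivity.
In \emph{MFCS}. arXiv:1809.03245.

\bibitem[Feier et~al.(2026)]{FGM26}
Feier, C., Gogacz, T., \& Murlak, F. (2026).
Answering conjunctive queries over linear existential rules with transitivity.
arXiv:2611.13138.

\bibitem[Figueira et~al.(2025)]{FFN25}
Figueira, D., Figueira, S., \& Nakamura, Y. (2025).
Guarded negation transitive closure logic. arXiv:2501.15303.

\bibitem[Finkel and Goubault-Larrecq(2009)]{FG09}
Finkel, A., \& Goubault-Larrecq, J. (2009).
Forward analysis for WSTS, part I: Completions. In \emph{STACS}.

\bibitem[Gogacz and Marcinkowski(2017)]{GM17}
Gogacz, T., \& Marcinkowski, J. (2017).
Converging to the chase: A tool for finite controllability.
\emph{Journal of Computer and System Sciences}, 83(1).

\bibitem[Gottlob et~al.(2013)]{GPT13}
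Gottlob, G., Pieris, A., \& Tendera, L. (2013).
Querying the guarded fragment with transitivity. In \emph{ICALP}.

\bibitem[Gross and Tucker(1977)]{GT77}
Gross, J.~L., \& Tucker, T.~W. (1977).
Generating all graph coverings by permutation voltage assignments.
\emph{Discrete Mathematics}, 18(3).

\bibitem[Higman(1952)]{Hig52}
Higman, G. (1952).
Ordering by divisibility in abstract algebras.
\emph{Proceedings of the London Mathematical Society (3)}, 2.

\bibitem[Pachl(1987)]{Pac87}
Pachl, J.~K. (1987).
Protocol description and analysis based on a state transition model with channel expressions.
In \emph{Protocol Specification, Testing and Verification VII}.

\bibitem[Rudolph et~al.(2008)]{RKH08}
Rudolph, S., Kr\"otzsch, M., \& Hitzler, P. (2008).
All elephants are bigger than all mice. In \emph{Description Logics}.

\bibitem[Stallings(1983)]{Sta83}
Stallings, J.~R. (1983).
Topology of finite graphs. \emph{Inventiones Mathematicae}, 71(3).

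\end{thebibliography}

\end{document}
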